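# Computing the Line-Constrained k-median in Optimal Expected Time under Polyhedral Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line-constrained $k$-median problem asks for at most $k$ facilities on a given line that minimize the weighted sum of distances from $n$ demand points to their nearest facilities. For $L_1$ and $L_\infty$ in the plane, the formulation of Gawrychowski and Zatorski (IWOCA 2016) combined with the recent $k$-link path algorithm of Chi and Lian takes $\mathcal O(n\log n\log(k+1))$ time. We give a Las Vegas algorithm for the real RAM that takes $\mathcal O(n\log n)$ time, in expectation and with high probability, for every $k$ and every line. It works for any fixed polyhedral norm in any fixed dimension. We also prove that, for every $2\le k<n$, computing the optimal cost of unsorted weighted points takes $\Omega(n\log n)$ time in the algebraic computation tree model, even for Las Vegas algorithms. The main tool is a search in Monge matrices that runs in linear expected time although individual entries are expensive to compute.

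**Keywords:** $k$-median · Dynamic programming · Monge property · Random sampling

## 1 Introduction

An instance of the *line-constrained $k$-median* problem consists of a list $P$ of $n$ *demand points* in $\mathbb R^d$ with positive weights $w(p)$, a *facility line* $\chi$, and an integer $k\ge1$. The list is unsorted, and points may coincide. The task is to find a set $Q\subset\chi$ of at most $k$ *facilities* minimizing

$$\sum_{p\in P} w(p)\cdot\min_{q\in Q}\|p-q\|,$$

and to report $Q$ together with its cost $\mathrm{OPT}$.

Without the line constraint the problem is NP-hard already in the plane [14]. In the Euclidean norm there are algebraic obstacles to finding even one median exactly [3]. We consider *polyhedral* norms, which have the form $\|y\|=\max_{g\in G}\langle g,y\rangle$ for a finite set $G$. Both $d$ and $|G|$ are constants throughout. The two main examples are:

- **Manhattan norm** $L_1$, where $G=\{-1,1\}^d$;
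- **Chebyshev norm** $L_\infty$, where $G$ consists of the coordinate unit vectors and their negatives.

Wang and Zhang [17] solved the planar problem in these two norms for a horizontal line. Gawrychowski and Zatorski [12] handled every line. They reduced the problem to a minimum weight $(k+1)$-link path in a DAG with concave Monge weights, computed each weight in $\mathcal O(\log n)$ time, and applied the SMAWK algorithm [1] or the algorithm of Schieber [15]. They also solved the case $k=1$ in linear time. Chen and Xu [8] treated arbitrary piecewise linear unimodal costs, which include all polyhedral norms, at the price of further logarithmic factors.

Recently, Chi and Lian [9] found a deterministic algorithm for the $k$-link path problem that takes $\mathcal O(n\log(k+1))$ time when weights are available in constant time. Using it in the reduction of [12] gives $\mathcal O(n\log n\log(k+1))$ time. This is the best bound for $L_1$ and $L_\infty$ that we can derive from the literature, and it is $\mathcal O(n\log^2 n)$ when $k=n^{\Omega(1)}$.

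We remove the dependence on $k$ and prove a matching lower bound. In the table, $\sigma=2^{\mathcal O(\sqrt{\log k\log\log n})}$, and the bounds involving $\sigma$ are for $k=\Omega(\log n)$.

| Norm | Facility line | Time complexity |
|---|---|---|
| **Wang and Zhang [17]** | | |
| planar $L_1$ | horizontal | $\mathcal O(\min\{nk,\ n\sigma\log n\})$ |
| planar $L_\infty$ | horizontal | $\mathcal O(\min\{nk\log n,\ n\sigma\log^2 n\})$ |
| **Gawrychowski and Zatorski [12]** | | |
| planar $L_1$, $L_\infty$ | general | $\mathcal O(\min\{nk\log n,\ n\sigma\log n\})$ |
| **[12] with Chi and Lian [9]** | | |
| planar $L_1$, $L_\infty$ | general | $\mathcal O(n\log n\log(k+1))$ |
| **Our results** | | |
| fixed polyhedral | general | $\mathcal O(n\log n)$, Las Vegas (Theorem 18) |
| any | any | $\Omega(n\log n)$ for $2\le k<n$ (Theorem 6) |

The upper bound holds on a real RAM with random bits. The lower bound holds for algebraic computation trees and unsorted weighted input, so the $\mathcal O(nk)$ bound in the first row must be read as excluding sorting. Our algorithm is randomized, and we leave open whether $\mathcal O(n\log n)$ can be achieved deterministically for all $k$.

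A faster black-box path algorithm would still pay $\mathcal O(\log n)$ time for each weight it reads from the structure of [12]. We instead compute each weight from a previously computed one, in time that depends on a suitable distance between the two edges. Even edges with consecutive endpoints can be far apart in this sense, and the access pattern of SMAWK may cross such gaps many times. We therefore design a randomized matrix search whose moves are short on average. We then run the block-merging scheme of Chi and Lian [9] in a form that needs only this search.

## 2 Preliminaries

We write $y_+=\max(y,0)$.

**Definition 1.** *A function $M$ is concave Monge if $M(i,j)+M(i',j')\le M(i,j')+M(i',j)$ whenever $i\le i'$ and $j\le j'$.*

In a matrix $M$, row $i$ *beats* row $i'$ in column $j$ if $M(i,j)<M(i',j)$, or if the two entries are equal and $i<i'$. This orders the rows linearly in every column. The best row of a given set is its *winner* in that column.

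**Proposition 2.** *Let $M$ be concave Monge, $i<i'$ and $j<j'$.*

*(a) If $i'$ beats $i$ in column $j$, then it does so in column $j'$.*

*(b) If $i$ beats $i'$ in column $j'$, then it does so in column $j$.*

*In particular, the winner of a fixed set of rows is nondecreasing in the column.*

*Proof.* For (a), $M(i',j')-M(i,j')\le M(i',j)-M(i,j)<0$. Part (b) is the contrapositive of (a). □

Consider weighted points in the grid $\{0,\dots,N\}^2$, with at most one point in each row and each column. The *quadrant sum* $W(a,b)$ is the total weight of the points whose first coordinate is greater than $a$ and whose second coordinate is at most $b$. A standard range tree updates such a sum quickly when the query changes little.

**Lemma 3.** *After $\mathcal O(N\log N)$ time and space preprocessing, $W(a',b')$ can be computed from $W(a,b)$ in $\mathcal O(\log^2(2+\delta))$ time, where $\delta=|a-a'|+|b-b'|$.*

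*Proof.* For every dyadic interval of first coordinates, store its points sorted by the second coordinate, with prefix sums of their weights. The lists are built bottom-up by merging. Build the same structure with the coordinates exchanged.

Replacing $a$ by $a'$ adds or removes the points whose first coordinate lies in an interval of length at most $\delta$ and whose second coordinate is at most $b$. A bottom-up traversal splits this interval into $\mathcal O(\log(2+\delta))$ dyadic intervals in the same amount of time. Each contains at most $\delta$ points and is handled by one binary search. Replacing $b$ by $b'$ is symmetric. □

For the lower bound we use the following theorem.

**Theorem 4 (Ben-Or [5]).** *A subset of $\mathbb R^m$ accepted by an algebraic computation tree of depth $h$ has at most $2^{\mathcal O(m+h)}$ connected components.*

## 3 Normalizing Problem Instances

Write $\chi=\{o+xe:x\in\mathbb R\}$ with $\|e\|=1$, and identify each point of $\chi$ with its coordinate $x$. The distance between $x$ and $x'$ is then $|x-x'|$. The cost of serving $p$ from $x$ is

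$$f_p(x)=w(p)\|o+xe-p\|=w(p)\max_{g\in G}\bigl(\langle g,e\rangle x+\langle g,o-p\rangle\bigr).$$

This function is convex and piecewise linear, and it tends to infinity in both directions. It has $\mathcal O(1)$ breakpoints, which can be found in constant time. We denote its minimum value by $m_p$.

Every slope of $f_p$ equals $w(p)$ times an element of $\Sigma=\{\langle g,e\rangle:g\in G\}$. The set $\Sigma$ has constant size and is the same for all demand points.

**Proposition 5.** *There is an optimal solution in which every facility is a breakpoint of some $f_p$.*

*Proof.* Take any solution, assign each point to a nearest facility, and drop unused facilities. The total cost of the points assigned to one facility is a convex piecewise linear function of its position that tends to infinity in both directions. It attains its minimum at a breakpoint of one of the summands, and we move the facility there. □

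## 4 Bounding the Complexity from Below

Chi and Lian [9] observed that element distinctness gives an $\Omega(n\log n)$ bound for one-dimensional $k$-means with $k=n/2$. Using weights, we obtain this bound for $k$-median with as few as two facilities. In this section a Las Vegas algorithm is a distribution over algebraic computation trees, each of which is correct on all inputs.

**Theorem 6.** *For any norm, any line and any $2\le k<n$, every Las Vegas algorithm that computes $\mathrm{OPT}$ takes $\Omega(n\log n)$ expected time on some input, even if all demand points lie on $\chi$.*

*Proof.* Given $\xi\in[1,\infty)^{n-1}$, place a point of weight $n$ at $0$ and a point of weight $1/\xi_i$ at each $\xi_i$. A facility at $0$ serves each $\xi_i$ at cost $1$.

Suppose that two coordinates of $\xi$ are equal. Open facilities at $0$, at the repeated coordinate, and at $k-2$ of the remaining points $\xi_i$. Then at least $k$ of the points $\xi_i$ cost nothing, so $\mathrm{OPT}\le n-1-k$.

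Now suppose that $\xi$ is a permutation of $(1,B,\dots,B^{n-2})$, where $B=4n+1$. Some optimal solution has a facility at $0$. Indeed, moving the facility nearest to $0$ to the origin, over a distance $\delta$, saves $n\delta$ and adds at most $(n-1)\delta$.

Compared with the facility at $0$, a facility at $t$ saves $(1-|\xi_i-t|/\xi_i)_+$ on the point $\xi_i$. This saving is positive only if $0<t<2\xi_i$, and then it is at most $\min(1,t/\xi_i)$. The smallest $\xi_i>t/2$ thus contributes at most $1$, and the following ones contribute at most $2B^{-1},2B^{-2},\dots$. Hence one facility saves at most $1+\frac1{2n}$ in total, and

$$\mathrm{OPT}\ge n-1-(k-1)\Bigl(1+\frac1{2n}\Bigr)>n-1-k.$$

Let the expected time be at most $T$ on every input. By Markov's inequality and averaging, some tree finishes within $2T$ steps on at least half of the $(n-1)!$ permutations. We turn it into a decision procedure for $\xi\in\mathbb R^{n-1}$. Check that all $\xi_i\ge1$, build the instance, and run the tree for $2T$ steps. Accept if it finishes with $\mathrm{OPT}>n-1-k$, and reject otherwise.

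The accepted set contains at least $(n-1)!/2$ permutations and no vector with two equal coordinates. These permutations therefore lie in different connected components. Theorem 4 gives $(n-1)!/2\le2^{\mathcal O(n+T)}$, so $T=\Omega(n\log n)$. □

## 5 Computing Edge Weights

As in [12], we describe a solution by a path through its facilities. We define the weights differently, in the spirit of covering formulations of facility location [13].

For $y\ge m_p$, let $X_p(y)=\{x:f_p(x)\le y\}$. This is a nonempty compact interval. With $|\cdot|$ denoting Lebesgue measure and $(s,t)$ an open interval, put

$$C(s,t)=\sum_{p\in P}\bigl|\{y\ge m_p: X_p(y)\subseteq(s,t)\}\bigr|.$$

Note that $C(s,t)=0$ if $s\ge t$.

**Lemma 7.** *The function $C$ is concave Monge. If $q_0\le q_1\le\dots\le q_{m+1}$ and $[q_0,q_{m+1}]$ contains a minimizer of every $f_p$, then*

$$\sum_{p\in P}\min_{0\le r\le m+1}f_p(q_r)=\sum_{p\in P}m_p+\sum_{r=0}^{m}C(q_r,q_{r+1}).$$

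*Proof.* An interval $[u,v]$ lies in $(s,t)$ exactly when $s<u$ and $v<t$. The indicator of this event is the product of a nonincreasing function of $s$ and a nondecreasing function of $t$, so it is concave Monge. Integrating over $y$ and summing over $p$ preserves the inequality.

The difference $\min_r f_p(q_r)-m_p$ is the measure of those $y\ge m_p$ for which $X_p(y)$ contains no $q_r$. Since $X_p(y)$ meets $[q_0,q_{m+1}]$, this happens exactly when it lies in one of the disjoint gaps $(q_r,q_{r+1})$. □

A *wedge* is a function of $(s,t)$ of the form

$$\omega\cdot\min\bigl(\alpha(u-s),\ \beta(t-v)\bigr)_+,$$

where $\omega,u,v$ are reals, $\alpha,\beta>0$, and $-\alpha,\beta\in\Sigma$.

**Lemma 8.** *In $\mathcal O(n)$ time, $C$ can be written as a sum of $\mathcal O(n)$ wedges. Every breakpoint of every $f_p$ is the $u$ or the $v$ of some wedge.*

*Proof.* Fix $p$. Let $y_0<\dots<y_h$ be the distinct values of $f_p$ at its breakpoints, so $y_0=m_p$, and let $y_{h+1}=\infty$. Fix $a\le h$ and write $X_p(y_a)=[u,v]$. For $y$ between $y_a$ and $y_{a+1}$,

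$$X_p(y)=\Bigl[u-\frac{y-y_a}{w(p)\alpha},\ v+\frac{y-y_a}{w(p)\beta}\Bigr],$$

where $-w(p)\alpha$ and $w(p)\beta$ are slopes of $f_p$.

Extend the right-hand side to all $y\ge y_a$. The measure of the values $y\ge y_a$ for which it lies in $(s,t)$ is $w(p)\min(\alpha(u-s),\beta(t-v))_+$, which is a wedge. If $a<h$, we remove the contribution of $y\ge y_{a+1}$ by subtracting the same expression with $[u,v]$ replaced by $X_p(y_{a+1})$.

Summing over $a$ and $p$ gives $C$. Every breakpoint of $f_p$ is an endpoint of some $X_p(y_a)$, which proves the second claim. □

The *type* of a wedge is $\theta=\alpha/(\alpha+\beta)$. The set $\Theta$ of all types has constant size. The *keys* of a wedge are $u$, $v$ and $z=\theta u+(1-\theta)v$.

Sort all keys, keeping repetitions, into a list $x_1\le\dots\le x_{N-1}$. Append copies of the largest key so that $N=\mathcal O(n)$ is a power of two. Each occurrence of a key has its own position in the list, and we denote the three positions belonging to a wedge by $\bar u,\bar v,\bar z$.

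We add two sentinels. Let $D$ be the largest distance from a demand point to $x_1$ or $x_{N-1}$, and put $x_0=x_1-2D$ and $x_N=x_{N-1}+2D$. By convexity and the triangle inequality,

$$f_p(x_i)\le w(p)D\le\min\bigl(f_p(x_0),f_p(x_N)\bigr)\qquad(p\in P,\ 0<i<N).\tag{1}$$

The nodes of our DAG are $0,\dots,N$, and the edge weights are $c(i,j)=C(x_i,x_j)$. We also allow loops $(i,i)$, which have weight zero.

We now define the distance between edges. For $i\le j$ and $\theta\in\Theta$, let

$$\rho_\theta(i,j)=\max\{r\in[i,j]:x_r\le\theta x_i+(1-\theta)x_j\},\qquad \varphi(i,j)=i+j+\sum_{\theta\in\Theta}\rho_\theta(i,j).$$

Each $\rho_\theta$ is the smaller of $j$ and the last position $r\le N$ with $x_r\le\theta x_i+(1-\theta)x_j$. Hence it is nondecreasing in both arguments, and so is $\varphi$. Moreover,

$$\varphi(i,i)=(2+|\Theta|)\,i.\tag{2}$$

Two pairs are *comparable* if one is at most the other in both coordinates. A *move* between comparable pairs has *length* $|\varphi(i,j)-\varphi(i',j')|$.

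**Lemma 9.** *For each pair $i\le j$ there is a constant-size record, called the finger at $(i,j)$, that determines $c(i,j)$ in constant time. After $\mathcal O(n\log n)$ time and space preprocessing:*

*(a) the fingers at all pairs $(i,i)$ are available;*

*(b) from a finger we can compute the finger at any comparable pair in $\mathcal O(1+\sqrt\delta)$ time, where $\delta$ is the length of the move.*

*Proof.* Consider a wedge of type $\theta$, and put $\mu=\theta x_i+(1-\theta)x_j$ and $\rho=\rho_\theta(i,j)$. Then

$$\alpha(u-x_i)-\beta(x_j-v)=(\alpha+\beta)(z-\mu).$$

If $\bar z\le\rho$, then $z\le\mu$, and the wedge equals $\omega\alpha(u-x_i)_+$.

If $\bar z>\rho$, then $z\ge\mu$. This follows from the maximality of $\rho$ when $\bar z\le j$, and from $z\ge x_j\ge\mu$ otherwise. In this case the wedge equals $\omega\beta(x_j-v)_+$.

Since the list is sorted, the wedges of type $\theta$ contribute to $c(i,j)$ exactly

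$$\sum_{\bar u>i,\ \bar z\le\rho}\omega\alpha\,(u-x_i)\;+\sum_{\bar z>\rho,\ \bar v\le j}\omega\beta\,(x_j-v).$$

This expression is determined by four quadrant sums. Two are over the points $(\bar u,\bar z)$, with weights $\omega\alpha u$ and $\omega\alpha$. The other two are over the points $(\bar z,\bar v)$, with weights $\omega\beta v$ and $\omega\beta$. We preprocess all these point sets by Lemma 3. The finger stores $i$, $j$, and, for every type, $\rho_\theta(i,j)$ and the four sums.

In a move of length $\delta$, all of $i$, $j$ and $\rho_\theta$ change in the same direction, so each changes by at most $\delta$. We find each new $\rho_\theta$ by exponential search from its old value, and then update the sums by Lemma 3. This takes $\mathcal O(\log^2(2+\delta))=\mathcal O(1+\sqrt\delta)$ time and proves (b).

For (a), compute the finger at $(0,0)$ directly and move along the diagonal. By (2), each of these moves has constant length. □

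## 6 Computing Column Minima

Fix nodes $i_0\le i_1\le j_0\le j_1$ and arbitrary reals $\eta_{i_0},\dots,\eta_{i_1}$. The matrix

$$M(i,j)=\eta_i+c(i,j),\qquad i_0\le i\le i_1,\quad j_0\le j\le j_1,$$

is concave Monge. Its *extent* is $S=1+\varphi(i_1,j_1)-\varphi(i_0,j_0)$. It has at most $S$ rows and at most $S$ columns. Our goal is to find all column minima in $\mathcal O(S)$ expected time.

A *chain* is a sequence of entries in which both coordinates are nondecreasing. Starting from $(i_0,j_0)$, we can visit a chain with one move per entry and total length less than $S$.

We halve the columns as SMAWK does, but we halve the rows at random. Random sampling with conflict lists goes back to Clarkson and Shor [10], and Chan [7] used randomization to search Monge partial matrices. Tiskin [16] ran matrix search with incremental queries for unit-Monge matrices, where a step to an adjacent entry takes constant time. In our setting a single such step can have length close to $S$, so we must bound the total length of the moves as well as their number.

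The next proposition provides this bound. It rests on the observation that the $h$ lowest curves of an arrangement can be followed by $h$ monotone chains, which is familiar from Dey's work on $k$-sets [11].

Let $J$ be a set of columns. For $j\in J$, let $j^-$ and $j^+$ be its predecessor and successor in $J$, or $j$ itself when the neighbor does not exist. Define $\gamma(i,j)=\varphi(i,j^+)-\varphi(i,j^-)$.

**Proposition 10.** *Let $R$ be a set of rows, let $1\le h\le|R|$, and let $T(j)$ consist of the $h$ best rows of $R$ in column $j$. Then*

$$\sum_{j\in J}\sum_{i\in T(j)}\gamma(i,j)\le2hS.$$

*Proof.* Let $j<j'$ be consecutive in $J$. If $i\in T(j)\setminus T(j')$ and $i'\in T(j')\setminus T(j)$, then $i$ beats $i'$ in column $j$ and $i'$ beats $i$ in column $j'$. By Proposition 2, $i<i'$. The two set differences have equal size, so for every column $y$,

$$\sum_{i\in T(j)}\varphi(i,y)\le\sum_{i\in T(j')}\varphi(i,y).$$

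Put $\Phi(j)=\sum_{i\in T(j)}\varphi(i,j)$. Taking $y=j'$ and $y=j$, respectively, we see that each of

$$\sum_{i\in T(j)}\bigl(\varphi(i,j')-\varphi(i,j)\bigr)\qquad\text{and}\qquad\sum_{i\in T(j')}\bigl(\varphi(i,j')-\varphi(i,j)\bigr)$$

is at most $\Phi(j')-\Phi(j)$. The sum in the statement is the total of these two expressions over all consecutive pairs. It is therefore at most $2(\Phi(\max J)-\Phi(\min J))\le2hS$. □

**Theorem 11.** *Given the finger at $(i_0,j_0)$, a Las Vegas algorithm finds the winner and the minimum of every column of $M$ in $\mathcal O(S)$ expected time.*

*Proof.* Let $R_0$ be the set of all rows. The set $R_{\ell+1}$ contains $i_0$, and it contains each other row of $R_\ell$ independently with probability $1/2$. Let $J_\ell$ consist of the columns $j$ for which $2^\ell$ divides $j-j_0$. Let $L\ge0$ be the least integer with $J_L=\{j_0\}$. Then $2^L\le2S$, and so

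$$\mathbb E|R_\ell|+|J_\ell|\le2+2S/2^\ell=\mathcal O(S/2^\ell)\qquad(0\le\ell\le L).\tag{3}$$

We keep these sets as sorted lists. Stage $\ell$, for $\ell=L,L-1,\dots,0$, finds the winner of $R_\ell$ and its value in every column of $J_\ell$. Stage $L$ scans a single column, which is a chain. Every other stage has two steps.

**Step 1. Adding columns.** Let $\pi(j)$ denote the winner of $R_{\ell+1}$ in column $j$. We know it for $j\in J_{\ell+1}$. For $j\in J_\ell\setminus J_{\ell+1}$, it lies between the winners of the two neighboring columns of $J_{\ell+1}$. If there is no right neighbor, we use the last row of $R_{\ell+1}$ as the upper limit.

We scan the rows of $R_{\ell+1}$ in each of these ranges. Taken column by column, the scanned entries form one chain with $\mathcal O(|R_\ell|+|J_\ell|)$ elements. We now know $\pi(j)$ and its value for all $j\in J_\ell$.

**Step 2. Adding rows.** Call $(i,j)\in R_\ell\times J_\ell$ a *conflict* if $i$ beats $\pi(j)$ in column $j$. This requires $i\notin R_{\ell+1}$. It suffices to enumerate the conflicts, keeping the best row seen in each column.

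Fix $i\in R_\ell\setminus R_{\ell+1}$. The columns with $\pi(j)<i$ form a prefix $J^<(i)$ of $J_\ell$. The remaining columns have $\pi(j)>i$ and form a suffix $J^>(i)$.

The conflicts of $i$ within $J^<(i)$ form a suffix of $J^<(i)$. To see this, let $j<j'$ be in $J^<(i)$ and let $(i,j)$ be a conflict. In column $j$, row $i$ beats every row of $R_{\ell+1}$, including $\pi(j')<i$. By Proposition 2(a), it also beats $\pi(j')$ in column $j'$. Symmetrically, by Proposition 2(b), the conflicts within $J^>(i)$ form a prefix of $J^>(i)$.

We can thus find all conflicts of $i$ by two walks along row $i$ through the columns of $J_\ell$. One goes left from $\max J^<(i)$, and the other goes right from $\min J^>(i)$. Each stops at the first entry that is not a conflict, or when no columns remain. A walk is omitted if its set is empty.

Both starting columns are nondecreasing in $i$ and can be found for all $i$ by merging. The starting entries therefore form two chains, and visiting these chains gives their fingers. Every further move leaves a conflict $(i,j)$ and has length at most $\gamma(i,j)$, where $\gamma$ is defined for $J=J_\ell$. At most one such move leaves each conflict.

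**Analysis.** Condition on $R_\ell$. The $h$-th best row of $R_\ell$ in column $j$ forms a conflict with $j$ only if none of the $h$ best rows belongs to $R_{\ell+1}$. This has probability at most $2^{-h}$. Hence the expected number of conflicts is at most $|J_\ell|$. Since $\gamma\ge0$, Proposition 10 gives

$$\mathbb E\sum_{\text{conflicts }(i,j)}\gamma(i,j)\le\sum_{h\ge1}2^{-h}\cdot2hS=4S.$$

Include the at most three chains of the stage and use (3). In expectation, stage $\ell$ makes $\mathcal O(S/2^\ell)$ moves of total length $\mathcal O(S)$, and $\mathcal O(S/2^\ell)$ other operations.

By Lemma 9 and the inequality $\sqrt\delta\le2^{\ell/2}+\delta/2^{\ell/2}$, a move of length $\delta$ takes $\mathcal O(2^{\ell/2}+\delta/2^{\ell/2})$ time. The expected time of the stage is therefore

$$\mathcal O\Bigl(\frac{S}{2^\ell}\cdot2^{\ell/2}+\frac{S}{2^{\ell/2}}\Bigr)=\mathcal O\bigl(S/2^{\ell/2}\bigr).$$

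Summing over $\ell$ gives $\mathcal O(S)$. □

## 7 Computing k-median

The plan of this section is due to Chi and Lian [9]: merge blocks of nodes in pairs, maintain a common charge per node, and repair the number of nodes with a heap. The convexity and interlacing properties behind it appear in [2,4,6,9].

Chi and Lian recompute unrestricted shortest paths after each merge. We replace this by another interlacing step, so that all weights are read through Theorem 11. We include the proofs in the form we need.

A *block* is an interval $[s,t]$ of nodes with $s<t$. A *path* in this block is a nondecreasing sequence of nodes $A=(a_r)_{r\in\mathbb Z}$ that equals $s$ for all sufficiently small $r$ and $t$ for all sufficiently large $r$. Its *cost* is $c(A)=\sum_r c(a_r,a_{r+1})$. Its *size* $|A|$ is the number of its *inner* entries, those with $s<a_r<t$. Shifting the indices changes neither cost nor size, and we store only the inner entries. Let $F(m)$ be the minimum cost of a path of size at most $m$ in the block.

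**Lemma 12.** *For the block $[0,N]$ we have $\mathrm{OPT}=\sum_p m_p+F(k)$. A path of size at most $k$ and cost $F(k)$ yields an optimal set of facilities.*

*Proof.* By Lemma 7, $\sum_p m_p+c(A)$ is the cost of opening facilities at the inner entries of $A$ and at both sentinels. By (1), closing the sentinels does not increase this cost, provided we open $x_1$ when $A$ has no inner entry. Conversely, Proposition 5 and Lemma 8 give an optimal solution among $x_1,\dots,x_{N-1}$. It defines a path of size at most $k$ with $\sum_pm_p+c(A)\le\mathrm{OPT}$. □

For $\lambda\ge0$, put $c_\lambda(A)=c(A)+\lambda|A|$. A path minimizing $c_\lambda$ in its block is *$\lambda$-optimal*. The minimum equals $\min_m(F(m)+\lambda m)$, and a $\lambda$-optimal path of size $m$ has cost $F(m)$.

**Lemma 13.** *Let $Y_1,\dots,Y_m$ be nonempty intervals of nodes in $[s,t]$ with $\max Y_r\le\min Y_{r+1}$. Consider the paths $B$ with $b_r=s$ for $r\le0$, $b_r\in Y_r$ for $1\le r\le m$, and $b_r=t$ for $r>m$. We can minimize $c_\lambda$ over these paths in $\mathcal O(t-s+m)$ expected time.*

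*Proof.* Add the layers $Y_0=\{s\}$ and $Y_{m+1}=\{t\}$, and run dynamic programming from left to right. Let $\eta_i$ be the best value of a prefix ending at $i\in Y_r$. The value of $j\in Y_{r+1}$ is $\min_{i\in Y_r}(\eta_i+c(i,j))$, increased by $\lambda$ if $s<j<t$. We compute these minima by Theorem 11 and keep the winners to recover the path.

The matrix for this transition has corners $(\min Y_r,\min Y_{r+1})$ and $(\max Y_r,\max Y_{r+1})$. Over all transitions, these corners form one nondecreasing sequence between $(s,s)$ and $(t,t)$. By (2), the extents of the matrices sum to $\mathcal O(t-s+m)$. For the same reason, moving a finger from $(s,s)$ through the first corners takes $\mathcal O(t-s+m)$ time. □

Let $A\wedge B$ and $A\vee B$ be the entrywise minimum and maximum of two paths in the same block. Both are paths.

**Proposition 14.** *For every $\lambda\ge0$, $c_\lambda(A\wedge B)+c_\lambda(A\vee B)\le c_\lambda(A)+c_\lambda(B)$.*

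*Proof.* The sizes on the two sides have equal sums, because each position holds the same two values. Consider the edges between positions $r$ and $r+1$. They are the same on both sides unless $a_r-b_r$ and $a_{r+1}-b_{r+1}$ have opposite signs. In that case the required inequality is Definition 1. □

A path is *supported on* $[g,h]$ if it equals $s$ before position $g$ and $t$ after position $h$, where $h\ge g-1$. Its size is then at most $h-g+1$. Conversely, every path of at most this size has a shift supported on $[g,h]$.

If $A$ and $B$ are supported on $[g,h]$ and $[g',h']$, then $A\wedge B$ is supported on $[\max(g,g'),\max(h,h')]$, and $A\vee B$ is supported on $[\min(g,g'),\min(h,h')]$.

**Proposition 15.** *For $m\ge1$, $2F(m)\le F(m-1)+F(m+1)$.*

*Proof.* Take a path attaining $F(m+1)$ supported on $[1,m+1]$, and a path attaining $F(m-1)$ supported on $[2,m]$. Their minimum and maximum both have size at most $m$. Apply Proposition 14 with $\lambda=0$. □

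**Lemma 16.** *Given a path in $[s,t]$ of size $m\ge1$ and cost $F(m)$, we can find a path of size $m-1$ and cost $F(m-1)$ in $\mathcal O(t-s+m)$ expected time.*

*Proof.* Let the given path $A$ have inner entries $a_1,\dots,a_m$. Let $B$ attain $F(m-1)$ and be supported on $[1,m-1]$.

The path $A\wedge B$ is supported on $[1,m]$, so it costs at least $c(A)$. By Proposition 14, the path $B'=A\vee B$ costs at most $c(B)$. It is supported on $[1,m-1]$.

Now shift $A$ by putting $a'_r=a_{r+1}$. The path $A'\vee B'$ is supported on $[0,m-1]$, so it also costs at least $c(A)$. Hence $B''=A'\wedge B'$ costs at most $c(B)$. It is supported on $[1,m-1]$ and satisfies $a_r\le b''_r\le a_{r+1}$.

Apply Lemma 13 with $\lambda=0$ to the layers $[a_r,a_{r+1}]$ for $1\le r<m$. These layers contain only inner nodes, so the result has size exactly $m-1$. □

**Lemma 17.** *Given $\lambda$-optimal paths of sizes $m_1$ and $m_2$ in the blocks $[s,u]$ and $[u,t]$, we can find a $\lambda$-optimal path in $[s,t]$ in $\mathcal O(t-s+m_1+m_2)$ expected time. Its size is between $m_1+m_2$ and $m_1+m_2+2$.*

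*Proof.* Concatenate the two paths, using one copy of $u$. This gives a path $A$ with inner entries $a_1,\dots,a_m$, where $m=m_1+m_2+1$, and with $a_g=u$ for $g=m_1+1$. Every path containing $u$ splits into paths in the two smaller blocks and pays at least $\lambda$ for $u$. Thus $A$ minimizes $c_\lambda$ among the paths containing $u$.

Take a $\lambda$-optimal path $B$ in $[s,t]$, shifted so that $b_g\le u\le b_{g+1}$. The path $A\vee B$ contains $u$ at position $g$, so $c_\lambda(A\vee B)\ge c_\lambda(A)$. By Proposition 14, $B'=A\wedge B$ is $\lambda$-optimal. Also $b'_{g+1}\ge u$.

Put $a'_r=a_{r-1}$. The path $A'\wedge B'$ contains $u$ at position $g+1$, so by the same argument $B''=A'\vee B'$ is $\lambda$-optimal. It satisfies $a_{r-1}\le b''_r\le a_r$ for all $r$.

Apply Lemma 13 to the layers $[a_{r-1},a_r]$ for $1\le r\le m+1$. Only the first and last layers contain an endpoint of the block. The size of the result is therefore between $m-1$ and $m+1$. □

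Combining the last two lemmas gives the main theorem.

**Theorem 18.** *For any fixed polyhedral norm in fixed dimension, and in particular for $L_1$ and $L_\infty$ in the plane, a Las Vegas algorithm on the real RAM solves the line-constrained $k$-median problem for every line and every $k$ in $\mathcal O(n\log n)$ expected time and $\mathcal O(n\log n)$ space. For any constant $\nu>0$, the time bound can also be guaranteed with probability at least $1-n^{-\nu}$.*

*Proof.* After the preprocessing of Section 5, we perform $\log_2N$ rounds. After round $\ell$, the blocks are $[r2^\ell,(r+1)2^\ell]$ for $0\le r<N/2^\ell$. We maintain a number $\lambda\ge0$ and one path per block, with the following invariants:

1. Every path is $\lambda$-optimal in its block.
2. The total size of the paths is at most $k$, and it equals $k$ if $\lambda>0$.
3. Every path has size at most $2(2^\ell-1)$.

Initially $\ell=0$, $\lambda=0$, and all paths have size zero.

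**A round.** Merge the blocks in pairs by Lemma 17, obtaining $b=N/2^\ell$ blocks. Invariants 1 and 3 hold for the new blocks. The total size does not decrease, and it grows by at most $2b$. If it is still at most $k$, then invariant 2 holds as well and the round ends.

Otherwise, let $m_I$ be the size of the path in block $I$, and let $F_I$ be the function $F$ of that block. For each $I$ with $m_I\ge1$, use Lemma 16 to compute a replacement path of size $m_I-1$. Insert $I$ into a binary heap with key

$$\Delta_I=F_I(m_I-1)-F_I(m_I).$$

By invariant 1, every key is at least $\lambda$. While the total size exceeds $k$, extract a block with the smallest key $\lambda'$, adopt its replacement path, and set $\lambda$ to $\lambda'$. If the new path has positive size, compute its replacement and reinsert the block.

We check that one such step preserves invariant 1. Consider any block $I$ before the step.

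- For $m\ge m_I$, $\lambda$-optimality and $\lambda'\ge\lambda$ give $F_I(m)+\lambda'm\ge F_I(m_I)+\lambda'm_I$.
- For $m<m_I$, Proposition 15 gives $F_I(m)-F_I(m_I)\ge(m_I-m)\Delta_I\ge(m_I-m)\lambda'$.

Hence every current path is $\lambda'$-optimal. In the extracted block, the replacement has the same value of $c_{\lambda'}$, so it is $\lambda'$-optimal too. After at most $2b$ steps the total size is exactly $k$, and all invariants hold.

**The output.** At the end we have one path $A$ in $[0,N]$. For every path $B$ with $|B|\le k$, invariants 1 and 2 give

$$c(B)\ge c(A)+\lambda(|A|-|B|)\ge c(A).$$

By Lemma 12, $A$ yields an optimal solution and its cost.

**Time and space.** Round $\ell$ applies Lemma 17 $b$ times and Lemma 16 at most $3b$ times. By invariant 3, each application takes $\mathcal O(2^\ell)$ expected time, for a total of $\mathcal O(N)$ per round. The heap takes $\mathcal O(b\log N)$ time per round, and the values of $b$ sum to less than $N$. The total expected time is thus $\mathcal O(N\log N)=\mathcal O(n\log n)$. The structures of Lemma 9 and the lists of a single matrix search occupy $\mathcal O(n\log n)$ space, and everything else occupies $\mathcal O(n)$.

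**High probability.** Break all ties by fixed rules. Winners do not depend on the random bits, so neither does the sequence of calls to Theorem 11. The extents $S_1,S_2,\dots$ of these calls satisfy $\sum_rS_r=\mathcal O(n\log n)$ and $S^*=\max_rS_r=\mathcal O(n)$. All other work takes $\mathcal O(n\log n)$ time deterministically.

Restart a call with fresh random bits whenever it exceeds twice its expected time bound. The numbers of attempts $Z_r$ are independent, and $\Pr[Z_r>h]\le2^{-h}$ for every integer $h\ge0$. For $0\le x\le1/4$ this gives

$$\mathbb E\,e^{xZ_r}\le\frac{e^x}{2-e^x}\le e^{4x}.$$

Taking $x=S_r/(4S^*)$ for each $r$ and applying Markov's inequality, we obtain

$$\Pr\Bigl[\sum_rS_rZ_r>4\sum_rS_r+4\nu S^*\ln n\Bigr]\le n^{-\nu}.$$

The searches take $\mathcal O(\sum_rS_rZ_r)$ time, which completes the proof. □

## References

1. Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R.: Geometric applications of a matrix-searching algorithm. Algorithmica **2**, 195–208 (1987)
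2. Aggarwal, A., Schieber, B., Tokuyama, T.: Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. Discrete Comput. Geom. **12**, 263–280 (1994)
3. Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete Comput. Geom. **3**, 177–191 (1988)
4. Bein, W.W., Larmore, L.L., Park, J.K.: The $d$-edge shortest-path problem for a Monge graph. Technical report, Sandia National Laboratories (1992)
5. Ben-Or, M.: Lower bounds for algebraic computation trees. In: STOC 1983, pp. 80–86 (1983)
6. Boyce, J.E., Dobkin, D.P., Drysdale, R.L., Guibas, L.J.: Finding extremal polygons. SIAM J. Comput. **14**(1), 134–147 (1985)
7. Chan, T.M.: (Near-)linear-time randomized algorithms for row minima in Monge partial matrices and related problems. In: SODA 2021 (2021)
8. Chen, Y., Xu, C.: Unimodal-cost $k$-median on a line. In: ESA 2026. LIPIcs, vol. 388, pp. 79:1–79:15 (2026)
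9. Chi, S., Lian, J.: A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194 (2026)
10. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4**, 387–421 (1989)
11. Dey, T.K.: Improved bounds for planar $k$-sets and related problems. Discrete Comput. Geom. **19**, 373–382 (1998)
12. Gawrychowski, P., Zatorski, Ł.: Speeding up dynamic programming in the line-constrained $k$-median. In: IWOCA 2016. LNCS, vol. 9843, pp. 293–305 (2016)
13. Kolen, A.: Solving covering problems and the uncapacitated plant location problem on trees. Eur. J. Oper. Res. **12**, 266–278 (1983)
14. Megiddo, N., Supowit, K.J.: On the complexity of some common geometric location problems. SIAM J. Comput. **13**(1), 182–196 (1984)
15. Schieber, B.: Computing a minimum weight $k$-link path in graphs with the concave Monge property. J. Algorithms **29**(2), 204–222 (1998)
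16. Tiskin, A.: Semi-local string comparison: algorithmic techniques and applications. arXiv:0707.3619
17. Wang, H., Zhang, J.: Line-constrained $k$-median, $k$-means, and $k$-center problems in the plane. In: ISAAC 2014. LNCS, vol. 8889, pp. 3–14 (2014)
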